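# A Cube-Root Law for Recovering Random Signals in Dilation Multi-reference Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dilation multi-reference alignment, one observes $M$ noisy copies of a hidden signal, each randomly translated and rescaled. We determine the optimal rate for recovering the signal itself when the noise level is fixed and the signal is drawn from a Gaussian model of smoothness $\beta\ge 1/2$. Up to arbitrarily small powers of $M$, the optimal $L^2$ error is $M^{-\beta/(6\beta+3)}$, which is the classical rate for $M^{1/3}$ aligned observations. Our estimator attains this rate for almost every signal, uniformly over all joint distributions of shift and scale on a fixed compact set, without knowing the distribution. The matching lower bound holds even for a known distribution, provided its density is smooth in the shift and as regular as the signal in the scale. For $\beta=1/2$ this includes uniform dilations.

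## I. Introduction to Dilation MRA

Multi-reference alignment (MRA) asks for a signal given many noisy, randomly transformed copies of it, and it serves as a simplified model of cryo-electron microscopy. We study the version with translations and dilations, and we allow their distribution to be arbitrary.

**Model 1 (Dilation MRA).** We observe
$$y_j(x)=f\big((x-t_j)/s_j\big)+\sigma\zeta_j(x),\qquad x\in[-T,T],\quad 1\le j\le M,$$
where:

1. The pairs $(t_j,s_j)$ are independent samples from a distribution $\mu$ on a known compact rectangle $\mathcal G\subset\mathbb R\times(0,\infty)$. The two coordinates may be dependent.
2. The window $[-T,T]$ contains the support of $f((\cdot-t)/s)$ for all $(t,s)\in\mathcal G$.
3. The $\zeta_j$ are independent standard white noises, and $\sigma>0$ is fixed and known.

For translations alone, sharp rates are known in finite dimensions [4], [5], [6], as are results for high-dimensional Gaussian signals [7]. A general finite-dimensional theory appears in [8], and recovery guarantees for compactly supported functions appear in [9], [10].

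With dilations, Hirn and Little [2], [3] estimate the power spectrum. Yin, Little and Hirn [1] estimate the bispectrum when the scale has a known uniform distribution, and they invert it numerically. They do not analyze the inversion, and they pose the treatment of other and unknown dilation distributions as an open direction. To our knowledge, the optimal rate for the signal itself has not been determined.

There are two obstacles. First, averaging over scales is a multiplicative convolution. When the scale has a smooth density, undoing it amplifies noise faster than any polynomial. Second, even for translations with a known density, the worst-case rate over a Sobolev ball deteriorates as the density becomes smoother [11]. We show that a typical signal escapes both obstacles, where "typical" refers to the following model.

**Model 2 (Hidden signal).** Let $\beta\ge1/2$ and $\nu=\beta+1/2$. The signal is drawn once, as
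$$f(x)=f_0(x)+\int_0^1k(x-x')\,dB(x'),\qquad k(x)=\frac{x_+^{\nu-1}}{\Gamma(\nu)}\chi(x),$$
where:

1. $B$ is a Brownian motion.
2. $f_0,\chi\in C_c^\infty(\mathbb R)$ are real, $\chi\ge0$, and $\chi=1$ near $0$.

The signal is compactly supported and lies in $H^{\beta'}$ for all $\beta'<\beta$. If $\chi=1$ on $[0,1]$, its random part on $[0,1]$ is Brownian motion for $\beta=1/2$ and integrated Brownian motion for $\beta=3/2$.

We prove that the optimal $L^2$ error, up to translation and dilation, is
$$M^{-\beta/(6\beta+3)}$$
up to arbitrarily small powers of $M$. Theorem 2 attains this rate for almost every $f$, uniformly over $\mu$. Theorem 3 shows that it cannot be improved for any sufficiently regular $\mu$, even a known one. The classical rate for aligned data is $M^{-\beta/(2\beta+1)}$, so $M$ unaligned observations are worth $M^{1/3}$ aligned ones.

A count suggests the exponent. A product of Fourier coefficients at frequencies $J_1,\dots,J_n$ has size $(\prod J_i)^{-\nu}$, so about $M^{1/(2\nu)}$ such products are visible above the noise. Among those that involve frequency $K$, averaging over a two-parameter group leaves a fraction $K^{-2}$ of the degrees of freedom. There are $K$ unknowns at that frequency, so one needs $K^3\lesssim M^{1/(2\nu)}$.

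Our estimator meets this count with products at frequencies near $(\sqrt K,\sqrt K,K,K)$. The first two factors use the part of the signal already recovered to cancel the unknown transformation. The last two yield products of neighboring wave packet coefficients, whose phases we then synchronize.

Several ingredients come from earlier work. The $\sqrt K$ scaling of wave packets is due to Córdoba and Fefferman [12]. Synchronizing local products is standard in phase retrieval [13], and averaging over paths on a grid appears in [14]. Our iterative correction resembles Gross's golfing scheme [15]. The lower bound combines a moment bound in the style of [4] with the covering method of [16].

Section II fixes notation. Section III constructs the dilation unbiasing operator in the absence of noise. Section IV uses it to recover the hidden signal, Section V proves the lower bound, and Section VI concludes. Three probabilistic lemmas are proved in the appendix.

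## II. Notation and Preliminaries

Let $\hat v(\omega)=\int v(x)e^{-i\omega x}dx$. An element $g=(t,s)$ of the affine group acts by $gv(x)=v((x-t)/s)$, so that
$$\widehat{gv}(\omega)=se^{-i\omega t}\hat v(s\omega).$$
We write $dg=dt\,ds$ and measure error by
$$\operatorname{dist}(\tilde f,f)=\inf_g\|g\tilde f-f\|_2 .$$
We may enlarge $T$ by appending simulated noise, so we take $T$ large compared with $\mathcal G$ and the signal supports. Let $\mathbb L=(\pi/T)\mathbb Z$.

Constants in $\lesssim$ may depend on $f$ and on fixed parameters. They do not depend on the large parameter of the argument or, in Section IV, on $\mu$. A quantity is *negligible* if it is smaller than every negative power of the large parameter. An event holds *with overwhelming probability* if its complement has negligible probability.

For $u>0$, define
$$Z(u)=\int_0^1e^{-iux}dB(x),\qquad Z_f(u)=(iu)^\nu\hat f(u).$$
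The function $\hat k(u)-(iu)^{-\nu}$ and its derivatives decay rapidly as $u\to\infty$. Hence $Z_f(u)-Z(u)$ is almost surely negligible. Also $\int f\ne0$ almost surely, because $\int k>0$.

We use two standard Gaussian facts. The first is hypercontractivity [17]: for a Hilbert-valued Gaussian polynomial of bounded degree, all $L^p$ norms with $2\le p<\infty$ are comparable. The second is the noncommutative Khintchine inequality [18]. For independent signs or standard Gaussians $\gamma_i$ and Schatten norms with $2\le p<\infty$,
$$\Big(\mathbb E\Big\|\sum\gamma_iA_i\Big\|_{S_p}^p\Big)^{1/p}\le C_p\max\Big\{\Big\|\Big(\sum A_iA_i^*\Big)^{1/2}\Big\|_{S_p},\ \Big\|\Big(\sum A_i^*A_i\Big)^{1/2}\Big\|_{S_p}\Big\}.\tag{1}$$

A *polynomial* of a real signal $v$ is a finite sum $\Phi(v)=\sum_j\int\Phi_j\,v^{\otimes j}$ with symmetric complex kernels $\Phi_j\in L^2([-T,T]^j)$. Set $\|\Phi\|^2=\sum_j\|\Phi_j\|_2^2$. For bounded degrees, $\|\Phi\Psi\|\lesssim\|\Phi\|\|\Psi\|$. A polynomial has *cutoff* $\Omega$ if it depends only on the values $\hat v(\omega)$ with $\omega\in\mathbb L\cap[-\Omega,\Omega]$. We evaluate it on any function for which these values are given.

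**Lemma 1 (Additive noise unbiasing).** *For each polynomial $\Phi$ of bounded degree, a batch of $\asymp M$ observations gives an unbiased estimator $\widehat{\mathbb E}\Phi$ of $\mathbb E_\mu\Phi(gf)$ that is linear in $\Phi$. For every $\varepsilon>0$, its error is at most $M^{-1/2+\varepsilon}\|\Phi\|$ with overwhelming probability.*

*Proof.* Average the Wick (Hermite) version of $\Phi$ over the batch. At $y=v+\sigma\zeta$, the Wick polynomial equals $\Phi(v)$ plus multiple Wiener integrals whose kernels have norm $\lesssim\|\Phi\|$. Its $L^p$ norms are therefore $\lesssim\|\Phi\|$. Apply the Marcinkiewicz–Zygmund and Markov inequalities with $p$ large. ∎

## III. Dilation Unbiasing without Additive Noise

We first show that any bandlimited function of the hidden transformation $g$ can be read off from $gf$ by a polynomial of controlled norm. This rests on two lemmas.

Fix a compact interval $S\subset(0,\infty)$ and a small $\varepsilon>0$. For dyadic $\Omega$, put $\delta=\Omega^{-\varepsilon}$ and $\Lambda=\delta^{-3}$. For $\xi\in\mathbb L$, define
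$$(X_\xi w)(s)=\sum_\omega w(\omega)\,Z_f(s(\omega+\xi))\overline{Z_f(s\omega)} .$$

**Lemma 2.** *Almost surely, the following holds for all large $\Omega$, all $\xi\in\mathbb L$ with $|\xi|\le\delta\Omega$, and all intervals $I\subset S$ of length $\delta^2$. If $a\in L^2(\mathbb R)$ has spectrum in $[-\Omega/8,\Omega/8]$, there is $w\in\ell^2(\mathbb L\cap[\Omega,2\Omega])$, linear in $a$, with*
$$\|w\|\lesssim\|a\|_2,\qquad\|X_\xi w-a\|_{L^2(I)}\lesssim\delta^{1/6}\|a\|_2,\qquad\|X_\xi w\|_{L^2(S)}\lesssim\delta^{-1}\|a\|_2 .$$

*Proof.* See Appendix A. ∎

**Lemma 3.** *Let*
$$q(s_0,s)=\Lambda^{-1}\sum_{\omega\in\mathbb L\cap[\Lambda,2\Lambda]}\big(|Z_f(s_0\omega)|^2-1\big)|Z_f(s\omega)|^2 .$$
*Almost surely, for all large $\Omega$ and all $s_0,s\in S$,*
$$|q(s_0,s)|\lesssim(1+\Lambda|s-s_0|)^{-2}+\Lambda^{-1/3},$$
*and $q(s_0,s)\gtrsim1$ when $|s-s_0|\le1/\Lambda$.*

*Proof.* See Appendix B. ∎

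Let $\mathcal T_J$ be the space of functions
$$a(t,s)=\sum_{\xi\in\mathbb L,\ |\xi|\le J}e^{-i\xi t}a_\xi(s),$$
where each $a_\xi\in L^2(\mathbb R)$ has spectrum in $[-J,J]$. Its norm is given by $\|a\|^2=\sum_\xi\|a_\xi\|_2^2$.

**Theorem 1.** *For almost every $f$ in Model 2, the following holds for every compact interval $S\subset(0,\infty)$, all $\varepsilon,A>0$, and all large $J$. There is a linear map $\mathcal U$ from $\mathcal T_J$ to polynomials of degree $10$ and cutoff $J^{1+\varepsilon}$ such that*
$$\|\mathcal Ua\|\le J^{2\nu+\varepsilon}\|a\|,\qquad\sup_{g\in\mathbb R\times S}|(\mathcal Ua)(gf)-a(g)|\le J^{-A}\|a\| .$$

*Proof.* It suffices to prove the statement for small $\varepsilon$, with $C\varepsilon$ in place of $\varepsilon$, where $C$ depends only on $\nu$. Let $S'$ be a compact interval in $(0,\infty)$ with $S$ in its interior, and apply the two lemmas on a slightly larger interval. We first treat a single term $e^{-i\xi t}a(s)$.

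*Step 1: one approximation.* Suppose that $|\xi|\le\delta\Omega$ and that $a$ has spectrum in $[-\Omega/16,\Omega/16]$. Let $s_0$ range over the points of $\Lambda^{-1}\mathbb Z$ within $1/\Lambda$ of $S'$. Let $I_{s_0}$ be the interval of length $\delta^2$ centered at $s_0$, and put
$$\ell_{s_0}(s)=s^{10(1-\nu)}q(s_0,s)^4 .$$
By Lemma 3, $\sum_{s_0}\ell_{s_0}\lesssim1$, and $\ell_{s_0}\lesssim\delta^4$ outside $I_{s_0}$.

Let $\lambda_{s_0}$ be the hat function $(1-\Lambda|s-s_0|)_+$ divided by $\ell_{s_0}$. Then $\sum\ell_{s_0}\lambda_{s_0}=1$ on $S'$, and $\sum\lambda_{s_0}^2\lesssim1$. Each $\lambda_{s_0}$ has Lipschitz constant $\lesssim\Lambda^C$. It is therefore uniformly within $O(\Lambda^C/\Omega)$ of a function with spectrum in $[-\Omega/16,\Omega/16]$.

Let $a_{s_0}$ be the projection of $a\lambda_{s_0}$ onto frequencies $[-\Omega/8,\Omega/8]$. By the last observation, $\|a_{s_0}-a\lambda_{s_0}\|_2\lesssim\Lambda^C\Omega^{-1}\|a\|_2$. Let $w_{s_0}$ be given by Lemma 2 for $a_{s_0}$ and $I_{s_0}$.

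Write $Y(\omega)=(i\omega)^\nu\hat v(\omega)$ and define
$$\Phi(v)=\sum_{s_0}\Big(\Lambda^{-1}\!\!\sum_{\omega\in\mathbb L\cap[\Lambda,2\Lambda]}\!\!\big(|Z_f(s_0\omega)|^2-1\big)|Y(\omega)|^2\Big)^4\ \sum_\omega w_{s_0}(\omega)Y(\omega+\xi)\overline{Y(\omega)} .$$
This polynomial has degree $10$, cutoff $3\Omega$, and norm $\lesssim\Lambda^C\Omega^{2\nu}\|a\|_2$. At $v=gf$ we have $Y(\omega)=s^{1-\nu}e^{-i\omega t}Z_f(s\omega)$, so
$$\Phi(gf)=e^{-i\xi t}b(s),\qquad b=\sum_{s_0}\ell_{s_0}X_\xi w_{s_0}.$$
By Cauchy–Schwarz, and after splitting each integral into $I_{s_0}$ and its complement,
$$\|b-a\|_{L^2(S')}^2\lesssim\sum_{s_0}\int_{S'}\ell_{s_0}|X_\xi w_{s_0}-a\lambda_{s_0}|^2\lesssim\big(\delta^{1/3}+\delta^2+\Lambda^C\Omega^{-2}\big)\|a\|_2^2\lesssim\delta^{1/3}\|a\|_2^2 .$$

*Step 2: iteration.* Since $f$ is compactly supported, $b(s)$ is $s^{10}$ times the Fourier transform of a measure supported in $[-C'\Omega,C'\Omega]$, of mass $\lesssim\Omega^C\|a\|_2$. Multiply $a-b$ by a fixed smooth cutoff that equals $1$ on $S$ and is supported in $S'$.

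Up to a uniformly negligible error, the result has spectrum in $[-C''\Omega,C''\Omega]$, and its norm is $\lesssim\delta^{1/6}\|a\|_2$. We can therefore apply Step 1 to it after multiplying $\Omega$ by a constant.

Start from a dyadic $\Omega\asymp J^{1+2\varepsilon}$, so that $J\le\delta\Omega$. After $i$ steps, the uniform error on $S$ is $\lesssim\Omega^{1/2}\delta^{i/6}\|a\|_2$. A number of steps depending only on $A$ and $\varepsilon$ makes this at most $J^{-A-1}\|a\|_2$. The sum of the polynomials used has cutoff $\lesssim J^{1+2\varepsilon}$ and norm $\lesssim J^{2\nu+C\varepsilon}\|a\|_2$.

*Step 3: summing over $\xi$.* In the polynomial built for $\xi$, the frequencies of each monomial sum to $\xi$. The polynomials for different $\xi$ are thus orthogonal, and their sum satisfies both bounds. ∎

**Remark 1.** Theorem 1 also holds for $g_0f$, uniformly for $g_0=(t_0,s_0)$ in a compact set. Indeed $gg_0=(t+st_0,ss_0)$, and this change of variables maps $\mathcal T_J$ boundedly into $\mathcal T_{CJ}$.

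## IV. Hidden Signal Recovery for Model 1

The operator $\mathcal U$ depends on $f$, so it must be learned. We first recover the low frequencies without any pilot estimate, and then we repeatedly square the known bandwidth.

Fix an $f$ for which the almost sure statements hold, and fix a large even integer $r$. Split the data into equal batches, whose number depends only on $r$. All bandwidths below exceed a fixed power of $M$, so we can choose $A$ in Theorem 1 to make its errors smaller than $M^{-10}$.

**Lemma 4 (Low frequencies).** *Let $K_0=M^{1/r^2}$ and $\Delta=M^{-1/2+C_0/r}$, where $C_0\ge1$ depends only on $\nu$. With overwhelming probability, two batches determine an element $g_0$ within $o(1)$ of $\mathcal G$ and give an estimate of $\widehat{g_0f}$ on $[-K_0,K_0]$ with uniform error at most $\Delta$. The estimator need not know $g_0$.*

*Proof.* Let $\mathbf m(v)=(\int v,\int xv)$. If $\mathbf m(v)=(m_1,m_2)$, then $\mathbf m(gv)=(sm_1,\,stm_1+s^2m_2)$. This action is simply transitive on each half-plane $\pm m_1>0$.

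Put $J=M^{1/r}$. Consider pairs $(\Phi,\mathbf m_0)$, where $\Phi$ has degree $10$, cutoff $J^3$ and norm at most $J^{4\nu+3}$, and where $|\mathbf m_0|\le\log M$. The polynomials $|\Phi|^2$ and $|\Phi|^2|\mathbf m-\mathbf m_0|^r$ are combinations of $O(J^{60})$ fixed monomials. By Lemma 1, the first batch estimates their means, simultaneously for all pairs, to within $\tau=J^{C_1}M^{-1/2}$. Here $C_1$ depends only on $\nu$. Select any pair with
$$\widehat{\mathbb E}|\Phi|^2\ge1,\qquad\widehat{\mathbb E}\big[|\Phi|^2|\mathbf m-\mathbf m_0|^r\big]\le2\tau .$$

Such a pair exists. Some square of side $1/J$, with center $g_1$, has $\mu$-mass $\gtrsim J^{-2}$. Take a smooth bump of width $O(1/J)$ that equals $J^2$ on this square. It is negligibly far from $\mathcal T_{J^2}$, so Theorem 1 converts it into an admissible $\Phi$. With $\mathbf m_0=\mathbf m(g_1f)$, the two true means are $\gtrsim J^2$ and $\lesssim J^{4-r}$.

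The selected pair satisfies
$$\mathbb E_\mu|\Phi|^2\ge\tfrac12,\qquad\mathbb E_\mu\big[|\Phi|^2|\mathbf m-\mathbf m_0|^r\big]\le3\tau,\tag{2}$$
where the polynomials are evaluated at $gf$. Since $\tau\to0$, it follows that $\mathbf m_0=\mathbf m(g_0f)$ for some $g_0$ within $o(1)$ of $\mathcal G$.

Let $(t(\mathbf m),s(\mathbf m))$ be the group element that carries $\mathbf m$ to $\mathbf m_0$. This is a known smooth function of $\mathbf m$. For every $v=gf$, with $\mathbf m=\mathbf m(v)$,
$$\widehat{g_0f}(\omega)=\int v(x)\,s(\mathbf m)\,e^{-i\omega(t(\mathbf m)+s(\mathbf m)x)}dx .$$
Expand the kernel in $\mathbf m$ about $\mathbf m_0$ to order $r-1$. For $|\omega|\le K_0$, this gives a polynomial $P_\omega$ of norm $\lesssim K_0^r=J$, with
$$|P_\omega(gf)-\widehat{g_0f}(\omega)|\lesssim J\,|\mathbf m(gf)-\mathbf m_0|^r\qquad(g\in\mathcal G).$$
On the second batch, compute $\widehat{\mathbb E}[|\Phi|^2P_\omega]/\widehat{\mathbb E}|\Phi|^2$ on a grid of spacing $1/M$, and interpolate. By (2) and Lemma 1, the error is at most $J^{C_0}M^{-1/2}$. ∎

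Write $f^*=g_0f$. The clean observations have the form $hf^*$, with $h$ in a known compact set $\mathcal G_1$.

Choose a smooth, real, even $\psi$ supported in $[-1,1]$ with $\sum_n\psi(\cdot-n)^2=1$. For an integer $N$ and $z=(n,m)\in\mathbb Z^2$, define
$$\hat\varphi_z(\omega)=(\pi/N)^{1/2}\psi(\omega/N-n)e^{-i\omega x_m},\qquad x_m=\pi m/N .$$
These wave packets form a Parseval frame. Put $D=\lceil N^\varepsilon\rceil$ and $\alpha_n=(nN)^{-\nu}$.

**Lemma 5.** *Almost surely, the following hold for all large $N$, uniformly for $g=(t,s)$ in a compact set, $D\le n\le2N$ and $|x_m|\le T$.*

1. *$|\langle gf,\varphi_{n,m}\rangle|\le D\alpha_n$.*
2. *This coefficient is negligible if $x_m$ is at distance at least $D/N$ from $[t,t+s]$.*
3. *Among any $D$ consecutive $m$ with $x_m\in[t,t+s]$, some coefficient has modulus $\gtrsim\alpha_n$.*

*Proof.* See Appendix C. ∎

From now on $\varepsilon$ is sufficiently small in terms of $r$. We write $a\prec b$ if $a\le M^{C\varepsilon}b$ for large $M$, with $C$ depending only on $r$ and $\nu$.

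**Lemma 6 (Squaring the bandwidth).** *Suppose that $K\ge K_0$ and $K^{3\nu}\Delta\le M^{-1/r}$. Let $N=\lceil\sqrt K\rceil$ and $K_-=ND^4$. Suppose that earlier batches estimate $\hat f^*$ on $[-K_-,K_-]$ with uniform error $\prec K_-^{2\nu+1/4}\Delta$. Then, with overwhelming probability, $2r+1$ new batches estimate $\hat f^*$ on $[-K,K]$ with*
$$\text{uniform error}\prec K^{2\nu+1/4}\Delta,\qquad L^2\text{ error}\prec K^{2\nu+1/2}\Delta .$$

*Proof.* Let $V_z=\langle f^*,\varphi_z\rangle$. It suffices to estimate each $V_z$ with $0\le n\le N+1$ and $|x_m|\le T$ so that
$$|\tilde V_z-V_z|\prec N^{4\nu}\Delta.\tag{3}$$
Indeed, negative $n$ follow by conjugation, and the packets with $|x_m|>T$ contribute negligibly. There are $O(N^2)$ remaining packets. At each frequency, $O(N)$ of them are nonzero, each of size $O(N^{-1/2})$. Both conclusions then follow from (3).

For $n<2D$, the earlier estimate $\tilde f$ already gives $V_z$ with error $\prec N^{2\nu+3/4}\Delta$. We turn to the other rows.

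*Step 1: learning the unbiasing operator.* Let $J=ND^2$. For $h\in\mathcal G_1$, the Fourier samples of $h\tilde f$ and $hf^*$ up to $J^{1+\varepsilon}$ differ by $\prec N^{2\nu+3/4}\Delta$ in $\ell^2$.

Among linear maps with the degree, cutoff and norm bound of Theorem 1, choose $\tilde{\mathcal U}$ to minimize, to within $1/M$, the interpolation error for $\tilde f$ on $\mathcal G_1$. A polynomial $\Phi$ of bounded degree is $O(\|\Phi\|)$-Lipschitz on bounded sets. Comparing with the map of Remark 1 therefore gives
$$|(\tilde{\mathcal U}a)(hf^*)-a(h)|\prec\eta\|a\|\quad(h\in\mathcal G_1),\qquad\eta:=N^{4\nu+3/4}\Delta.\tag{4}$$

*Step 2: products of neighboring coefficients.* Consider pairs $e=(z,z')$ in the range of Lemma 5 whose indices differ by at most $5D$. Let $H_e=V_z\overline{V_{z'}}$, and define the quadratic form
$$Q_e^h(v)=\langle h^{-1}v,\varphi_z\rangle\overline{\langle h^{-1}v,\varphi_{z'}\rangle}.$$
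Then $Q_e^h(hf^*)=H_e$. For $h=(t,s)$, the Fourier kernel of $Q_e^h$ is a constant multiple of
$$N^{-1}\psi(s\omega/N-n)\,\psi(s\omega'/N-n')\,e^{i(\omega-\omega')t+is(\omega x_m-\omega'x_{m'})}.$$
On its support, both $|\omega-\omega'|$ and $|\omega x_m-\omega'x_{m'}|$ are $O(ND)$. Its $j$th derivatives in $h$ thus have norm $O((ND)^j)$.

Multiply $h\mapsto Q_e^h$ by a fixed smooth cutoff equal to $1$ on $\mathcal G_1$, and project onto $\mathcal T_J$. The result $\tilde Q_e^h$ differs negligibly from $Q_e^h$ on $\mathcal G_1$. Define the polynomial of degree $12$
$$\Phi_e(v)=\tilde{\mathcal U}\big[h\mapsto\tilde Q_e^h(v)\big](v).$$
For a clean observation $v$, Lemma 5(1) shows that the function in brackets has norm $\prec\alpha_n^2$. By (4),
$$|\Phi_e(v)-H_e|\prec\eta\,\alpha_n^2.\tag{5}$$
This holds for every clean observation, so it also holds after averaging over $\mu$.

Tensor products of frame elements satisfy Bessel's inequality. Hence $\|\sum c_e\Phi_e\|\prec N^{2\nu}\|c\|_2$. By Lemma 1, a new batch gives estimates $\hat H_e=\widehat{\mathbb E}\Phi_e$ such that, for each $c$ chosen independently of that batch,
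$$\Big|\sum_ec_e(\hat H_e-\mathbb E\hat H_e)\Big|\prec N^{2\nu}\Delta\|c\|_2\tag{6}$$
with overwhelming probability. In particular, all the estimates satisfy
$$|\hat H_e-H_e|\prec N^{6\nu}\Delta\,\alpha_n^2\lesssim M^{-1/r}\alpha_n^2.\tag{7}$$

*Step 3: a grid of large coefficients.* Let $\hat H_e^0$ be the estimates from the first new batch. Divide the indices into $D\times D$ blocks, with bottom row $D\le n<2D$ and with enough rows to reach $n=N+1$.

Call a block *strong* if it contains some $z$ with $|\hat H^0_{(z,z)}|\ge\alpha_n^2/D$, and choose one such $z$ as its representative. Take the longest run of consecutive columns in which all blocks are strong.

By Lemma 5 and (7), this run has $\gtrsim N/D$ columns. Coefficients more than two columns away from it are negligible, and we estimate them by zero. Every representative satisfies $|V_z|^2\ge\alpha_n^2/(2D)$. The representatives in the run form a rectangular grid graph.

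*Step 4: phase differences with small bias.* For an edge $e$ of this grid, let $\hat H_e^1,\dots,\hat H_e^{2r}$ come from the other batches. Put
$$u_e^i=\hat H_e^i/\hat H_e^0-1,\qquad\hat\theta_e=\arg\hat H_e^0+\operatorname{Im}\sum_{j=1}^{2r}\frac{(-1)^{j-1}}j\prod_{i\le j}u_e^i .$$
Let $\bar u_e$ be the mean of $u_e^i$ given the earlier batches and $\hat H^0$. By (7), $|u_e^i|$ and $|\bar u_e|$ are at most $M^{-1/(2r)}$. Thus $\hat\theta_e=\arg H_e+\operatorname{err}_e$ modulo $2\pi$, with $|\operatorname{err}_e|<1/2$.

If every $u_e^i$ is replaced by $\bar u_e$, the sum equals $\log(1+\bar u_e)+O(1/M)$. By (5), the resulting phase error is $\prec\eta$. The rest of $\operatorname{err}_e$ is controlled by the identity
$$\prod_{i\le j}u_e^i-\bar u_e^{\,j}=\sum_{i\le j}(u_e^i-\bar u_e)\,\bar u_e^{\,j-i}\prod_{l<i}u_e^l .$$
Apply (6) to each term, conditionally on the preceding batches. For any real weights $\vartheta_e$ determined by the grid and supported in rows at most $n+D$, we obtain
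$$\Big|\sum_e\vartheta_e\operatorname{err}_e\Big|\prec\eta\|\vartheta\|_1+\frac{N^{2\nu}\Delta}{\alpha_n^2}\|\vartheta\|_2\tag{8}$$
with overwhelming probability.

*Step 5: synchronization.* Join a root vertex of phase $0$ to every representative in the bottom row. Give these new edges the phases computed from $\tilde f$. Their errors are $\prec N^{3\nu+3/4}\Delta\le\eta$.

Around each square or triangle of this graph, the true phase differences sum to $0$ modulo $2\pi$, and the signed errors sum to less than $\pi$ in absolute value. The signed sum of the errors is therefore observable. These faces generate all cycles, so the same holds around every cycle.

Fix a representative $z=(n,m)$ and add the estimated differences along one path from the root. Using the known cycle sums, we can correct the total so that its error equals the error along any other path from the root to $z$. We can likewise make it equal any average of such path errors.

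Suppose that $z$ lies in block row $a$. For a small constant $c>0$, choose uniformly one of the $\lceil ca\rceil$ columns of the run nearest to $z$. Go from the root to the bottom of that column, and then follow a monotone lattice path along the straight segment to $z$.

Each path has $O(1)$ edges at each height. An edge $i$ rows below $z$ is used with probability $O(1/(1+i))$. The signed usage probabilities therefore satisfy $\|\vartheta\|_1\lesssim n$ and $\|\vartheta\|_2^2\lesssim\log N$. By (8), the phase error at $z$ is
$$\prec n\eta+N^{2\nu}\Delta/\alpha_n^2 .$$

The modulus of a representative is obtained from $\hat H^0_{(z,z)}$. Every remaining coefficient is obtained from its product with the nearest representative. By (5), (6) and Lemma 5(1), the error in row $n$ is
$$\prec\alpha_nn\eta+N^{2\nu}\Delta/\alpha_n=\big(n^{1-\nu}N^{3\nu+3/4}+n^\nu N^{3\nu}\big)\Delta\lesssim N^{4\nu}\Delta,$$
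because $\nu\ge1$. This proves (3). ∎

**Theorem 2.** *Assume Models 1 and 2. For every $\theta>0$ there is an estimator $\tilde f$, depending only on $\theta,\beta,\sigma,T$ and $\mathcal G$, such that for almost every $f$,*
$$\sup_\mu\ \mathbb P\Big(\operatorname{dist}(\tilde f,f)>M^{-\frac\beta{6\beta+3}+\theta}\ \Big|\ f\Big)\longrightarrow0 .$$
*The supremum is over all probability distributions on $\mathcal G$.*

*Proof.* Define $K$ by $K^{3\nu}\Delta=M^{-1/r}$, so that $K=M^{1/(6\nu)-O(1/r)}$. Since $K_-\le K^{2/3}$, iterating $K\mapsto K_-$ reaches a value below $K_0$ in $O(\log r)$ steps.

Start with Lemma 4 and apply Lemma 6 along this sequence in increasing order. Set the final estimate to zero at frequencies above $K$. With overwhelming probability, uniformly in $\mu$,
$$\|\tilde f-f^*\|_2\prec K^{2\nu+1/2}\Delta+K^{-\beta}\le2K^{-\beta}.$$
Since $6\nu=6\beta+3$, it remains to take $r$ large and then $\varepsilon$ small. ∎

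**Remark 2.** Under the normalization $\mathbb Es=1$ used in [1], the mean of $\int y_j$ is $\int f$. Comparing it with the estimate of $\hat f^*(0)$ from Lemma 4 gives the scale of $g_0$ to within $O(\Delta)$. Theorem 2 then holds with the infimum in the loss taken over translations alone.

## V. Lower Bound for Hidden Signal Recovery

**Theorem 3.** *Assume Models 1 and 2. Suppose that $\mu$ has a density $\rho$ with $\partial_t^j\rho\in H^{\beta'}(\mathbb R^2)$ for all $j\ge0$ and $\beta'<\beta$. Then for every $\theta>0$ and every estimator, even one that knows $\mu$, $f_0$ and $k$,*
$$\mathbb P\Big(\operatorname{dist}(\tilde f,f)\le M^{-\frac\beta{6\beta+3}-\theta}\Big)\longrightarrow0 .$$
*The probability is over both $f$ and the data.*

Every smooth density qualifies. When $\beta=1/2$, so does a uniform scale together with an independent shift that has a smooth density.

We will show that the data carry little information about one frequency band. Fix a nonzero real $\chi_1\in C_c^\infty(0,1)$ and a large constant $L$. Let $\mathcal V$ be the span of the functions $\chi_1(x)\cos(Llx)$, over integers $l$ with $K\le Ll\le2K$.

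The Gram matrix of these functions is diagonally dominant. Hence $\dim\mathcal V\asymp K$, and unit vectors of $\mathcal V$ have negligible spectrum outside $K/2\le|\omega|\le3K$. For an orthonormal basis $b_i$ of $\mathcal V$, put
$$e_i=k*b_i,\qquad u=\sum_i\Big(\int b_i\,dB\Big)e_i,\qquad F=f-u .$$
Then $u$ and $F$ are independent. The covariance of $u$ has $\asymp K$ nonzero eigenvalues, each $\asymp K^{-2\nu}$.

The next lemma is a form of the classical orthogonality relation for the affine group.

**Lemma 7.** *If $a$ is a Hilbert-valued function supported in a fixed compact subset of the affine group, then*
$$\sum_i\Big\|\int a(g)\otimes ge_i\,dg\Big\|^2\lesssim K^{-2\nu-1}\|a\|_{L^2}^2 .$$

*Proof.* By taking coordinates, we may assume that $a$ is scalar. Let $\tilde a$ be its Fourier transform in $t$. In frequency, the operator $v\mapsto\int a(g)\,gv\,dg$ is
$$\hat v\mapsto\int\tilde a(\omega,s)\,s\,\hat v(s\omega)\,ds .$$
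On inputs with frequencies $\asymp K$, its squared Hilbert–Schmidt norm is
$$\lesssim\iint_{|\omega|\asymp K}|\tilde a(\omega,s)|^2|\omega|^{-1}ds\,d\omega\lesssim K^{-1}\|a\|_2^2 .$$
The map $c\mapsto\sum c_ie_i$ has norm $\lesssim K^{-\nu}$, and its part outside this band is negligible. ∎

*Proof of Theorem 3.* Fix a small $\kappa>0$. Put $\varepsilon=\kappa/20$, and define $K$ by $M=K^{6\nu-2\nu\kappa}$. Reveal $F$ to the estimator. Outside an event whose probability is arbitrarily small for large $R$,
$$\|F\|_2\ge1/R,\qquad\|F\|_{H^{\beta-\varepsilon}}\le R .$$
Fix such an $F$, and call $u$ *small* if $\|u\|_2\le1/(2R)$. This has probability tending to one. We may suppose that the noise is observed on all of $\mathbb R$. Let $P_u$ denote the law of one observation.

*Step 1: reduction to moments.* Let $\mathcal E(v)$ be the likelihood ratio of $v+\sigma\zeta$ with respect to pure noise, and let $L_u=\mathbb E_\mu\mathcal E(g(F+u))$. For small $u'$, Jensen's inequality bounds $1/L_{u'}$ in $L^2$. Thus, for small $u$ and $u'$,
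$$\mathrm{KL}(P_u\|P_{u'})\le\chi^2(P_u\|P_{u'})\lesssim\|L_u-L_{u'}\|_{L^4}^2 .$$
Nelson's hypercontractive inequality [17] bounds this $L^4$ norm by the $L^2$ norm of the same difference with each $\mathcal E(v)$ replaced by $\mathcal E(\sqrt3v)$.

Take a smooth dyadic frequency decomposition $F=F_{\rm lo}+F_{\rm hi}$, where $F_{\rm hi}=\sum_{J>K^\varepsilon}F_J$. Then $\|F_J\|_2\lesssim J^{-\beta+\varepsilon}$. Given three independent noises, $\mathcal E(\sqrt3(v_1+v_2+v_3))$ is the conditional expectation of $\mathcal E(3v_1)\otimes\mathcal E(3v_2)\otimes\mathcal E(3v_3)$ given their normalized sum. Expanding the last two factors in Wiener chaos gives
$$\mathrm{KL}(P_u\|P_{u'})\lesssim\sum_{j\ge0,\ p\ge1}\frac{(9/\sigma^2)^{j+p}}{j!\,p!}\|T_{jp}(u)-T_{jp}(u')\|^2,\tag{9}$$
where
$$T_{jp}(u)=\int\rho(g)\,A(g)\otimes(gF_{\rm hi})^{\otimes j}\otimes(gu)^{\otimes p}\,dg,\qquad A(g)=\mathcal E(3gF_{\rm lo}).$$
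The $l$th derivatives of $A$ have norm $O(K^{\varepsilon l})$.

*Step 2: terms with small variance.* The Gaussian Poincaré inequality and Lemma 7 give
$$\operatorname{Var}T_{jp}(u)\le C^{j+p}K^{-2\nu-1}\|\rho\|_2^2\,\|F_{\rm hi}\|_2^{2j}\ \mathbb E\|u\|_2^{2p-2}.\tag{10}$$
We have $\mathbb E\|u\|_2^{2l}\le l!\,(CK^{-2\beta})^l$ and $\|F_{\rm hi}\|_2\lesssim K^{-\varepsilon(\beta-\varepsilon)}$. Hence, for a constant $j_0=j_0(\varepsilon)$, the terms with $p\ge3$ or $j>j_0$ have total weighted variance $\lesssim K^{-2\nu-1-4\beta}=K^{1-6\nu}$.

For the finitely many remaining $(j,p)$, also decompose $\rho=\sum_{J_0\ge1}\rho_{J_0}$ dyadically in the frequency dual to $s$. Multiply the pieces by a fixed smooth cutoff to keep their supports compact. Then $\|\rho_{J_0}\|_2\lesssim J_0^{-\beta+\varepsilon}$ and $|\partial_t^l\partial_s^{l'}\rho_{J_0}|\lesssim J_0^{l'+1}$.

This expands $T_{jp}$ into terms indexed by $(J_0,J_1,\dots,J_j)$. Call a term *visible* if
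$$K^pJ_0J_1\cdots J_j\le K^{3-\kappa}.$$
The bound (10) applies to each term, with the norms of its own factors. The standard deviations of the invisible terms therefore sum to
$$\lesssim K^{-\nu-1/2}\sum\big(K^{p-1}J_0\cdots J_j\big)^{-\beta+\varepsilon}\lesssim K^{-\nu-1/2}K^{(2-\kappa)(-\beta+2\varepsilon)}.$$
Let $\Xi(u)$ collect everything except the visible terms, in the weighted Hilbert norm of (9). We have shown that
$$\operatorname{Var}\Xi(u)\lesssim K^{1-6\nu+2\beta\kappa+8\varepsilon}.\tag{11}$$

*Step 3: encoding the visible terms.* We claim that, for small $u$, all visible terms can be specified to precision $1/M$ with $O(K^{1-\kappa+9\varepsilon})$ bits.

There are only polylogarithmically many such terms. By Taylor expansion on squares of side $K^{-3\varepsilon/2}$, the values of $A$ lie within any prescribed negative power of $K$ of a subspace of dimension $O(K^{3\varepsilon})$. It thus suffices to encode $O(K^{3\varepsilon})$ scalar components of each term.

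Let $a$ be a scalar component of $\rho_{J_0}A$, and let $n=j+p$. Denote the factors by $v_1,\dots,v_n$, with $v_n=u$, and set $J_i=K$ for the factors equal to $u$. In frequency, the component is
$$\int\tilde a(\omega_1+\dots+\omega_n,s)\,s^n\prod_{i=1}^n\hat v_i(s\omega_i)\,ds.\tag{12}$$
It is negligible outside the region where $|\omega_n|\asymp K$, $|\omega_i|\lesssim J_i$ and $|\sum\omega_i|\le K^{2\varepsilon}$. This region is empty unless $J_i\gtrsim K$ for some $1\le i<n$. Relabel so that this index is $i=1$.

Use the coordinates
$$x=\omega_n/K,\qquad\lambda_1=\Big(\sum_i\omega_i\Big)\Big/x,\qquad\lambda_i=\omega_i/x\quad(1<i<n),$$
and substitute $s'=sx$ in (12). The factors $\hat v_i$ no longer depend on $x$, and all their derivatives are bounded. Each derivative of (12) in $x$ therefore costs a factor $O(J_0K^{2\varepsilon})$, and each derivative in a $\lambda_i$ costs $O(1)$.

In the region, $|x|\asymp1$, $|\lambda_1|\lesssim K^{2\varepsilon}$ and $|\lambda_i|\lesssim J_i$. The number of cells at these derivative scales is thus
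$$\lesssim K^{4\varepsilon}J_0\prod_{1<i<n}J_i\lesssim K^{1-\kappa+4\varepsilon},$$
by visibility and because $J_1J_n\gtrsim K^2$.

Subdivide each cell by a factor $K^{\varepsilon/n}$ in every direction. On each piece, a Taylor polynomial of bounded degree, with coefficients rounded to $O(\log K)$ bits, achieves any prescribed polynomial precision. This proves the claim.

*Step 4: mutual information.* Condition on $u$ being small, and let $c(u)$ be its code. Draw $u'$ from the conditional law of $u$ given $c(u)$, conditionally independently of $u$. By convexity of the divergence, (9) and (11),
$$I(u;y_1,\dots,y_M)\le H(c(u))+M\,\mathbb E\,\mathrm{KL}(P_u\|P_{u'})\lesssim K^{1-\kappa+9\varepsilon}+M\operatorname{Var}\Xi+1=o(K).$$
The last step uses $M=K^{6\nu-2\nu\kappa}$ and $2\nu-2\beta=1$.

*Step 5: Fano's inequality.* Fix a function $\tilde f$ and a small constant $c>0$. Suppose that two small vectors $u_1,u_2$ both satisfy $\operatorname{dist}(\tilde f,F+u_i)<cK^{-\beta}$. Then some $h=(t,s)$ satisfies
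$$\|h(F+u_1)-(F+u_2)\|_2\le(1+\sqrt s)\,cK^{-\beta}.$$
Comparing norms and supports confines $h$ to a fixed compact set. On this set, $h\mapsto h(F+u_1)$ is Hölder continuous in $L^2$, with a constant polynomial in $K$.

All such $u_2$ therefore lie in polynomially many balls of radius $O(cK^{-\beta})$. For small $c$, these balls have total Gaussian mass at most $e^{-c'K}$. Fano's inequality now bounds the probability that $\operatorname{dist}(\tilde f,f)<cK^{-\beta}$ by
$$O\big((I+\log2)/K\big)=o(1).$$
Since $K=M^{1/(6\nu-2\nu\kappa)}$, taking $\kappa$ small proves the theorem. ∎

## VI. Conclusion

For the Gaussian signals of Model 2, random translations and dilations reduce the effective sample size from $M$ to $M^{1/3}$ in the worst case over their distribution. For sufficiently regular distributions, knowing the distribution does not improve the exponent.

The results are asymptotic and concern almost every signal, so they are not uniform over a Sobolev ball. We have not tracked the dependence on $\sigma$, and we make no claim about practical performance. For uniform dilations and $\beta>1/2$, Theorem 2 applies but Theorem 3 does not, so a faster rate may be possible there. Higher dimensions with rotations also remain open.

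## Appendix

### A. Proof of Lemma 2

We may replace $Z_f$ by $Z$. Let $\Gamma\subset\mathbb L\cap[\Omega,2\Omega]$ consist of $\asymp1/\delta$ blocks of length $\delta\Omega$, separated by gaps of length $C_S\delta\Omega$, where $C_S$ is a large constant. Fix $\xi$ and an interval $I$ of length at most $2\delta^2$. Regard $X=X_\xi$ as an operator from $\ell^2(\Gamma)$ to $L^2(I)$.

*Independent blocks.* Convolve $1_{[0,1]}$ with a nonnegative Schwartz approximate identity whose spectrum lies in $[-\delta\Omega,\delta\Omega]$, and call the result $h$. Then
$$0\le h\le1,\qquad h\ge\tfrac12\text{ on }[\tfrac14,\tfrac34],\qquad h(x)\lesssim(1+|x|)^{-2},\qquad\|h-1_{[0,1]}\|_2^2\lesssim(\delta\Omega)^{-1}.$$
Extend $B$ to $\mathbb R$ and put $Z_0(u)=\int e^{-iux}h(x)\,dB(x)$. At the frequencies in use, $Z_0$ is a circular complex Gaussian process with covariance $c=\widehat{h^2}$. Since $h^2$ has bounded variation, $|c(u)|\lesssim(1+|u|)^{-1}$. Values of $Z_0$ at positive frequencies more than $2\delta\Omega$ apart are independent.

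Let $X^0$ be the operator with centered kernel
$$Z_0(s(\omega+\xi))\overline{Z_0(s\omega)}-c(s\xi).$$
For large $C_S$, its restrictions $A_b$ to the different blocks are independent.

Let $P$ be the projection onto constant vectors in $\ell^2(\Gamma)$. The operator $1-P$ annihilates the term $c(s\xi)$. Replacing $Z$ by $Z_0$ has expected squared Hilbert–Schmidt cost $\lesssim\delta^2\Omega/(\delta\Omega)=\delta$. Also
$$\mathbb E\|X^0P\|_{\rm HS}^2=|\Gamma|^{-1}\int_I\sum_{\omega,\omega'}|c(s(\omega-\omega'))|^2ds\lesssim\delta^2 .$$
By hypercontractivity, with overwhelming probability,
$$\|X(1-P)-X^0\|\le\delta^{1/3}.\tag{13}$$

*Concentration.* Subtract from $A_b$ an independent copy, and rotate the two Gaussian processes by $45^\circ$. By Jensen's inequality, the moments of $\|A_b\|_{S_p}$ are then controlled by those of the operator $A'$ with kernel $Z_0(s(\omega+\xi))\overline{Z_0'(s\omega)}$, where $Z_0'$ is an independent copy of $Z_0$.

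Condition on $Z_0$, and let $m$ be the supremum of $|Z_0|$ over the relevant frequencies. Its $L^p$ norms are $\lesssim\Omega^{1/p}$.

The conditional mean of $A'A'^*$ is a sum of $O(\delta\Omega)$ operators. Each is a convolution with kernel $\overline{c(\omega(s-s'))}$, of norm $O(1/\Omega)$, placed between multipliers bounded by $m$. The sum has norm $\lesssim m^2\delta$.

The conditional mean of $A'^*A'$ is an integral over $I$ of Toeplitz matrices $c(s(\omega-\omega'))$ placed between such multipliers. Their symbols are periodizations of $h^2$ and are bounded. The integral has norm $\lesssim m^2\delta^2$.

Both means have trace $\lesssim m^2\Omega$. By (1),
$$\big(\mathbb E\|A_b\|_{S_p}^p\big)^{1/p}\lesssim\delta^{1/2}\Omega^{2/p}.$$
Now $G=X^0X^{0*}=\sum_bA_bA_b^*$ has $O(1/\delta)$ independent summands. Symmetrization and (1) give
$$\big(\mathbb E\|G-\mathbb EG\|_{S_p}^p\big)^{1/p}\lesssim(\delta^{-1}\delta^2)^{1/2}\Omega^{2/p}.$$
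Since $p$ is arbitrary, $\|G-\mathbb EG\|\le\delta^{1/3}$ with overwhelming probability.

*The mean.* For $v\in L^2(I)$, Wick's formula gives
$$\langle(\mathbb EG)v,v\rangle=\sum_{\omega\in\Gamma}\iint h(x)^2h(x')^2\,\big|\hat v(\omega x'-(\omega+\xi)x)\big|^2dx\,dx' .$$
Under the weight $h^2\otimes h^2$, the density of $\omega x'-(\omega+\xi)x$ is $\lesssim1/\Omega$ everywhere and $\gtrsim1/\Omega$ on $[-\Omega/8,\Omega/8]$.

Let $\Pi$ be the projection onto this frequency interval, and put $R=X(1-P)$. Since $|\Gamma|\asymp\Omega$, the bounds above and (13) give
$$\|R\|\lesssim1,\qquad\|\Pi v\|_2^2\lesssim\|R^*v\|^2+\delta^{1/3}\|v\|_2^2.\tag{14}$$
Take a union bound over $\xi$ and over a grid of intervals $I$. By Borel–Cantelli, (14) holds almost surely for all large $\Omega$ and all the required $\xi$ and $I$.

*Duality.* If $a=\Pi a$, then (14) gives
$$|\langle a,v\rangle|\lesssim\|a\|_2\,\|(R^*v,\delta^{1/6}v)\| .$$
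By the Riesz representation theorem, $a=Rw'+\delta^{1/6}e$ on $I$, where $(w',e)$ is linear in $a$ and has norm $\lesssim\|a\|_2$. Take $w=(1-P)w'$. The last bound of the lemma follows by applying $\|R\|\lesssim1$ on $O(\delta^{-2})$ intervals that cover $S$. ∎

### B. Proof of Lemma 3

Replace $Z_f$ by $Z$, and let $c=\widehat{1_{[0,1]}}$. Wick's formula gives
$$\mathbb Eq(s_0,s)=\Lambda^{-1}\sum_\omega\big(|c((s-s_0)\omega)|^2+|c((s+s_0)\omega)|^2\big).$$
This mean satisfies both asserted bounds.

Consider the covariance of the summands of $q$ at $\omega$ and $\omega'$. Every Wick pairing that contributes has at least two cross contractions. The covariance is therefore
$$\lesssim\sum_{a,a'\in\{s,s_0\}}(1+|a\omega-a'\omega'|)^{-2}.$$
Summing gives $\operatorname{Var}q\lesssim1/\Lambda$. By hypercontractivity, $|q-\mathbb Eq|\le\Lambda^{-1/3}$ with overwhelming probability. The derivatives of $q$ are almost surely bounded by a power of $\Lambda$, so a polynomial net and Borel–Cantelli finish the proof. ∎

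### C. Proof of Lemma 5

The contribution of $f_0$ is negligible. The random part of the coefficient is $\int_0^1\phi(t+sx-x_m)\,dB(x)$, where
$$\phi(x)=\frac{s}{2\sqrt{\pi N}}\int\hat k(s\omega)\,\psi(\omega/N-n)\,e^{-i\omega x}d\omega .$$
Plancherel's theorem and integration by parts give
$$\|\phi\|_2\asymp\alpha_n,\qquad|\phi(x)|\lesssim\alpha_nN^{1/2}(1+N|x|)^{-A}$$
for every $A$. For fixed $g$, claims 1 and 2 follow with overwhelming probability from Gaussian tail bounds.

For claim 3, select $\asymp\sqrt D$ indices, spaced $\lceil\sqrt D\rceil$ apart, from the middle half of the given range. Restrict each integral to $|t+sx-x_m|\le\sqrt D/N$. With overwhelming probability, this changes the coefficients negligibly.

The restricted integrals are independent centered Gaussians with variance $\gtrsim\alpha_n^2$. For a small $c>0$, the probability that all of them have modulus below $c\alpha_n$ is at most $e^{-c'\sqrt D}$.

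The coefficients are Lipschitz in $g$, with constants polynomial in $N$. A polynomial net, a union bound and Borel–Cantelli complete the proof. ∎
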